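\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\Imp}{\mathrm{Imp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Minimax kernel prediction of the expected cumulative number of recurrent events for every external covariate process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean squared error of a prediction of the expected cumulative number of recurrent events is the sum of an imprecision term and a term that no model can change. We determine how small the time-integrated imprecision can be made with $n$ patients. The recurrence rate and the terminal hazard are assumed to lie, at each time, in a ball of a reproducing kernel Hilbert space with a bounded kernel. The external covariate process is fully observed and otherwise arbitrary. Under independent censoring, positivity and a second moment condition, we show that for every covariate law the minimax imprecision equals the value of an explicit convex program, up to constants that do not depend on that law. We then construct a single predictor, which uses neither the covariate law nor a censoring model, and which is minimax within a factor of order $(\log n)^2$ for all covariate laws at once. For periodic Sobolev rates of smoothness $s$ in $d$ covariates this applies when $s>d/2$, and we prove that no such predictor exists when $s<d/2$. For $s>d/2$ we also compute the minimax exponent when baseline covariates are combined with nondegenerate Gaussian time-dependent covariates. It is strictly better than the classical one, and in some cases a time-dependent covariate can be added without slowing the rate at all.
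\end{abstract}

\section{Introduction}

When patients can experience an event several times, as with hospital admissions or relapses, a natural object to predict is the expected number of events up to a given date. This quantity keeps its meaning when death stops the process~\cite{cook,ghosh}. It can be studied through rate models, which leave the dependence between the events of a patient unspecified~\cite{lin,scheike}. The available covariates often include exposures that change during follow-up, and the prediction is then a function of a covariate path.

Bouaziz~\cite{bouaziz} introduced a mean squared error criterion for such predictions. Extending a property of the Brier score~\cite{gerds}, he showed that it splits into an inseparability term, common to all models, and an imprecision term, which is the mean squared distance to the true expected number of events. Differences of the criterion therefore tell which of two models is better. They do not tell how good a model could be. We ask what the smallest attainable imprecision is for the covariate process at hand, and whether it can be attained without knowing how the covariates evolve.

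Nonparametric regression with time-dependent covariates has been studied in~\cite{mckeague,nielsen,huang,lee}, among others. These works estimate the hazard or its integrals as functions of time and of a covariate value. They do not determine the best accuracy for the integral along the path of a new patient. Minimax prediction of such an integral was studied by Wang and Ruppert~\cite{wang}, for a scalar response and under polynomial eigenvalue decay. In their model one covariance operator describes both the information in the data and the loss. With event times there are two operators. The information depends on the law of the covariate at each single time, whereas the loss depends on its joint law at pairs of times, and the two operators need not commute.

The closest general results concern linear estimation under quadratic constraints. Donoho, Liu and MacGibbon~\cite{dlm} treat diagonal problems. Juditsky and Nemirovski~\cite{jn} treat intersections of ellipsoids in Gaussian noise, up to a logarithmic factor. Pathak, Wainwright and Xiao~\cite{pwx} obtain the minimax risk up to constants for one ellipsoid and a random design. Our functional is of the same type as theirs. In those works, however, the norm in which the error is measured is given. Here it is unknown, there is one constraint for each time, and the responses are censored counting processes with no martingale structure.

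The aim of this paper is to answer both questions for every law of a fully observed external covariate process. We assume that the rates lie at each time in a ball of a reproducing kernel Hilbert space with a bounded kernel, and we work under independent censoring, positivity and a second moment condition. Section~\ref{sec:frame} presents this framework, a functional $\rho_n(P)$ of the covariate law $P$, and the predictor. In Section~\ref{sec:theo} we show that the minimax time-integrated imprecision is of order $\rho_n(P)$, and that the predictor attains it within a factor of order $(\log n)^2$ without knowing $P$. Section~\ref{sec:link} relates these results to kernel ridge regression and to the score of~\cite{bouaziz}.

Section~\ref{sec:sob} treats periodic Sobolev rates of smoothness $s$ in $d$ covariates. Suppose that $s>d/2$, that the design density is bounded above and below, that $d_0<d$ covariates are fixed at baseline, and that the others are nondegenerate Gaussian processes with Hurst index $H$. Then the classical rate $n^{-2s/(2s+d)}$ of~\cite{stone} is replaced by
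\begin{equation}\label{eq:intro}
\max\Big\{n^{-\frac{2s}{2s+d_0}},\ n^{-\frac{2s+1/H}{2s+1/H+d}}\Big\},
\end{equation}
up to logarithms when the two exponents coincide. That irregular paths smooth the functions integrated along them is known in other settings~\cite{castellana,catellier}, and we use this idea. When $s<d/2$, we show that not knowing the covariate law can cost a power of $n$. All proofs are in the Appendix.

\section{Prediction of the expected cumulative number of recurrent events}\label{sec:frame}

\subsection{The general framework}

The study period is $[0,1]$. Let $X=(X(t))_{0\le t\le1}$ be a jointly measurable external covariate process, with law $P$ and values in a measurable space $\mathcal X$. As in~\cite{bouaziz}, it is observed on the whole period. The space $\mathcal X$ is arbitrary, so $X(t)$ may contain baseline variables and past exposures.

Let $N^*$ count the recurrent events, which stop at the terminal event $T^*$. Given the covariate path, $T^*$ has hazard $\alpha(t,X(t))$, and the recurrent events have rate $\lambda(t,X(t))$ among survivors. For a path $x$, put $\Lambda(t\mid x)=\int_0^t\lambda(u,x(u))du$ and $A(t\mid x)=\int_0^t\alpha(u,x(u))du$. The target is
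\[
\mu^*(t\mid X)=\E[N^*(t)\mid X]=\int_0^te^{-A(u\mid X)}\,d\Lambda(u\mid X).
\]
A predictor $\widehat\mu(t\mid x)$ is a function of the data, the horizon $t$ and the path $x$. Its integrated imprecision is
\[
\Imp(\widehat\mu)=\E\int_0^1\big(\widehat\mu(t\mid X)-\mu^*(t\mid X)\big)^2dt,
\]
where the expectation is over the data and an independent new path $X$.

We fix constants $c\in(0,1]$, $L\ge2$ and $B\ge L+L^2$.

\begin{assum}\label{as:kernel}
$\cH$ is a separable reproducing kernel Hilbert space on $\mathcal X$. Its kernel $k$ is measurable with $k(x,x)\le1$, and the constant function satisfies $\|1\|_\cH\le L/2$. The functions $\lambda$ and $\alpha$ are measurable and nonnegative, with $\|\lambda(t,\cdot)\|_\cH\le L$ and $\|\alpha(t,\cdot)\|_\cH\le L$ for all $t$.
\end{assum}

This implies $\lambda,\alpha\le L$. No regularity in time is required.

Let $C$ be the censoring time, $T=T^*\wedge C$ and $Y(t)=1\{T\ge t\}$. Put $N(t)=N^*(t\wedge T)$ and $N^\dagger(t)=1\{T\le t,\,T^*\le C\}$. The data are $n$ independent copies of $(X,Y,N,N^\dagger)$.

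\begin{assum}\label{as:obs}
For every measurable $b\ge0$, writing $b_t=b(t,X(t))$ and integrating over $[0,1]$:
\begin{enumerate}
\item $\E\int b_t\,dN(t)=\E\int b_tY(t)\lambda(t,X(t))dt$, and the same holds for $N^\dagger$ with $\alpha$ in place of $\lambda$;
\item $\mathbb P[T\ge t\mid X(t)]\ge c$ almost surely, for all $t\in[0,1]$;
\item $\E\big(\int b_t\,dN(t)\big)^2\le B\,\E\int b_t^2Y(t)dt$.
\end{enumerate}
\end{assum}

Condition 1 is independent censoring in the sense of rate models. Condition 2 is the positivity condition of~\cite{bouaziz}. Condition 3 holds if $N(1)\le B/L$, by the Cauchy--Schwarz inequality. Nothing else is assumed about the dependence between recurrences, death and censoring. The three conditions also hold in the \emph{Poisson submodel}, where there is no censoring, no terminal event, and $N$ is a Poisson process given $X$.

The minimax imprecision for the covariate law $P$ is
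\[
R_n(P)=\inf_{\widehat\mu}\ \sup\ \Imp(\widehat\mu).
\]
The supremum is over all distributions that satisfy Assumptions~\ref{as:kernel} and~\ref{as:obs} and have covariate law $P$. The infimum is over all predictors, which may therefore depend on $P$. We write $R_n^0(P)$ when the supremum is restricted to the Poisson submodel.

\subsection{A functional of the covariate process}

Let $\cE=L^2([0,1];\cH)$, so that $\lambda$ and $\alpha$ are elements of $\cE$. Write $k_y=k(y,\cdot)$ for $y\in\mathcal X$, and let $f\otimes f$ be the operator $v\mapsto\ip fv f$. To a pair $z=(t,x)$ of a horizon and a path we associate $\Phi_z\in\cE$, defined by
\[
\Phi_z(u)=1\{u\le t\}\,k_{x(u)}.
\]
Then $\|\Phi_z\|\le1$ and $\Lambda(t\mid x)=\ip{\Phi_z}{\lambda}$. Let $\omega(dz)=dt\,P(dx)$ and
\[
D_u=\E[k_{X(u)}\otimes k_{X(u)}],\qquad \Gamma_u=(I+nD_u)^{-1}.
\]
We denote by $D$ and $\Gamma$ the operators on $\cE$ that act at time $u$ as $D_u$ and $\Gamma_u$. Finally, let
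\[
\cQ=\Big\{\sum_{a=1}^mf_a\otimes f_a:\ m\ge1,\ f_a\in\cE,\ \sum_{a=1}^m\|f_a(u)\|_\cH^2\le1\text{ for all }u\Big\}.
\]
This set is convex and its elements have trace at most one. For $U=(U_z)\in L^2(\omega;\cE)$, put
\[
V(U)=\int\ip{U_z}{\Gamma U_z}\,\omega(dz),\qquad
W(U)=\sup_{Q\in\cQ}\int\ip{\Phi_z-U_z}{Q(\Phi_z-U_z)}\,\omega(dz),
\]
and define
\begin{equation}\label{eq:rho}
\rho_n(P)=\min_U\{V(U)+W(U)\}.
\end{equation}
The objective is continuous, and it is strongly convex because $\Gamma\ge I/(n+1)$. It thus has a unique minimiser $U^P$. Taking $U=0$ shows that $\rho_n(P)\le1$.

The program splits each path into a part $U_z$, whose effect will be estimated, and a part $\Phi_z-U_z$, whose effect will be ignored. The term $V$ is the cost of estimation and $W$ is the cost of ignoring. In $W$ the supremum is taken after averaging over patients. A large part of each path can therefore be ignored, provided that no single rate function makes it matter for many patients.

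\subsection{The predictor}\label{sec:pred}

We first fit Aalen's additive model (see~\cite{scheike}) in $\cH$, with a unit ridge penalty. Let
\[
G_u=\Big(I+\sum_{i=1}^nY_i(u)\,k_{X_i(u)}\otimes k_{X_i(u)}\Big)^{-1},\qquad
\widehat\Lambda[v]=\sum_{i=1}^n\int_0^1\ip{v(u)}{G_uk_{X_i(u)}}\,dN_i(u),\quad v\in\cE.
\]
Define $\widehat A[v]$ in the same way from the $N_i^\dagger$. By Assumption~\ref{as:obs}, changing $v$ on a Lebesgue null set almost surely leaves these quantities unchanged.

Given $U$ and a path $x$, project the curves $t\mapsto\widehat\Lambda[U_{t,x}]$ and $t\mapsto\widehat A[U_{t,x}]$ in $L^2[0,1]$ onto the closed convex set of nondecreasing $L$-Lipschitz functions that vanish at zero. Call the projections $\bar\Lambda$ and $\bar A$, and set
\[
\widehat\mu_U(t\mid x)=\int_0^te^{-\bar A(u)}\,d\bar\Lambda(u).
\]

If $P$ is known, we take $U=U^P$. Otherwise we use $n-1$ further covariate paths, drawn independently from $P$, whose outcomes are not needed. To predict for a path $x$, let $\widehat P_x$ be the empirical law of these $n-1$ paths together with $x$. We solve~\eqref{eq:rho} for $\widehat P_x$ and put
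\begin{equation}\label{eq:pred}
\widehat U_{t,x}=U^{\widehat P_x}_{t,x},\qquad \widehat\mu=\widehat\mu_{\widehat U}.
\end{equation}
The minimiser is measurable in the paths, since it is unique and the objective is continuous in $U$ and measurable in the paths. Including the new point in order to use exchangeability is an idea from~\cite{hlw,fw}. Apart from the data, the predictor~\eqref{eq:pred} uses only the kernel and the bound $L$.

\section{Theoretical results}\label{sec:theo}

The first result gives the order of the minimax imprecision for each covariate law. The second shows that the law need not be known. In this section and in its proofs, $\lesssim$ hides a constant that depends only on $c$, $L$ and $B$.

\begin{theorem}\label{th:char}
Under Assumptions~\ref{as:kernel} and~\ref{as:obs}, for every covariate law $P$ and every $n\ge1$,
\[
\frac{\rho_n(P)}{36}\ \le\ R_n^0(P)\ \le\ R_n(P)\ \lesssim\ \rho_n(P).
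\]
The upper bound is attained by $\widehat\mu_{U^P}$.
\end{theorem}

In particular, within this model and for each $P$, unknown censoring, a terminal event and dependence between recurrences together cost only a constant factor relative to uncensored Poisson data.

For the second result, define
\[
\ell_n=\sup_{u\in[0,1],\,y\in\mathcal X}\ip{k_y}{\Gamma_uk_y}\le1,\qquad a_n=3+4\ell_n\log n.
\]
The number $\ell_n$ is the population analogue of the largest leverage of a covariate value.

\begin{theorem}\label{th:univ}
Under Assumptions~\ref{as:kernel} and~\ref{as:obs}, for every covariate law $P$ and every $n\ge2$, the predictor~\eqref{eq:pred} satisfies
\begin{equation}\label{eq:univ}
\Imp(\widehat\mu)\ \lesssim\ a_n\Big(R_n(P)+\frac{\log n}{n}\Big)\ \lesssim\ (\log n)^2R_n(P).
\end{equation}
Moreover, if $\widehat P$ is the empirical law of $n$ independent paths,
\begin{equation}\label{eq:plug}
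\frac1{a_n}\Big(\rho_n(P)-\frac5n\Big)\ \le\ \E\,\rho_n(\widehat P)\ \le\ 6\rho_n(P)+\frac{9\log n}{n}.
\end{equation}
\end{theorem}

The factor lost in~\eqref{eq:univ} is a constant whenever $\ell_n\log n$ is bounded and $R_n(P)$ is at least of order $(\log n)/n$. By~\eqref{eq:plug}, a statistic computed from covariate paths alone, before any event is recorded, has an expectation equal to the minimax imprecision up to logarithmic factors.

The additional paths give no real advantage over the predictors in the definition of $R_n(P)$. Indeed $(I+2nD)^{-1}\ge\Gamma/2$ gives $\rho_{2n}(P)\ge\rho_n(P)/2$, so they can be obtained by splitting the sample in two, at the cost of a constant.

\section{Link with kernel ridge regression and with the prediction score}\label{sec:link}

Let $K=\int\Phi_z\otimes\Phi_z\,\omega(dz)$. This operator records the joint law of the covariates at pairs of times, and the Cauchy--Schwarz inequality gives $K\le D$. Ordinary ridge smoothing at each time corresponds to $U_z=D(D+\tau I)^{-1}\Phi_z$ with $\tau>0$. For this choice $W(U)\le\|\tau^2D(D+\tau I)^{-2}\|\le\tau$, and $V(U)\le\int\tr\{D_u^3(D_u+\tau I)^{-2}\Gamma_u\}du$. Hence
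\begin{equation}\label{eq:ridge}
\rho_n(P)\le\inf_{\tau>0}\Big\{\tau+\frac1n\int_0^1\tr\{D_u(D_u+\tau I)^{-1}\}\,du\Big\}.
\end{equation}
The right side is the usual effective dimension bound~\cite{cdv}, integrated over time. It depends only on the marginal laws of $X(u)$, and is $O(n^{-2s/(2s+d)})$ for Sobolev spaces with bounded design densities. Theorem~\ref{th:rates} below shows that it can exceed the minimax imprecision by a power of $n$.

Suppose next that $C$ is independent of all the other variables. The theoretical criterion $\mathrm{MSE}(t,\mu)$ of~\cite{bouaziz} is then the imprecision at time $t$ plus a term free of $\mu$. For any fixed bounded prediction $\mu$, it follows that
\[
\int_0^1\big\{\mathrm{MSE}(t,\mu)-\E\,\mathrm{MSE}(t,\widehat\mu)\big\}dt=\Imp(\mu)-\Imp(\widehat\mu).
\]
With~\eqref{eq:pred} as the reference model, the population difference of criteria thus measures the imprecision of $\mu$ itself, with an error bounded by~\eqref{eq:univ}.

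\section{Rates in a Sobolev space}\label{sec:sob}

We now take $\mathcal X=\mathbb R^d$. To avoid boundary effects, the rates are assumed $1$-periodic in each covariate. With $\widehat f(\nu)$ the Fourier coefficients of $f$, the Sobolev norm of order $s>0$ is
\[
\|f\|_s^2=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^s|\widehat f(\nu)|^2.
\]
This space has a bounded kernel exactly when $s>d/2$. In that case we take it as $\cH$, multiply the norm by the constant that makes $k(x,x)=1$, and take $L\ge2\|1\|_\cH$. In this section and in its proofs, hidden constants may also depend on $s$, $d$ and the indices $H_j$ below.

\subsection{A scenario with baseline and time-dependent covariates}

\begin{assum}\label{as:gauss}
For every $t$, the vector $X(t)$ modulo $1$ has a density between $c$ and $L$. The first $d_0$ coordinates are constant in time. For each $j>d_0$ there is $H_j\in(0,1]$ such that, for all $u<t$:
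\begin{enumerate}
\item $\E|X_j(t)-X_j(u)|\le L(t-u)^{H_j}$;
\item given $X(u)$ and the other coordinates of $X(t)$, the variable $X_j(t)$ is Gaussian with variance at least $c(t-u)^{2H_j}$.
\end{enumerate}
\end{assum}

For example, take independent coordinates, uniform baseline covariates, and $X_j(t)=Z_j+B_j(t)$ for $j>d_0$, with $Z_j$ standard normal. The assumption holds with suitable constants if $B_j$ is an independent fractional Brownian motion of index $H_j$. It holds with $H_j=1$ if $B_j(t)=tZ_j'$ for an independent standard normal slope $Z'_j$.

Define
\begin{equation}\label{eq:kappa}
\kappa=\max_{\theta\ge0}\ \frac{d_0+\sum_{j>d_0}\min(1,H_j\theta)}{2s+\theta}.
\end{equation}

\begin{theorem}\label{th:rates}
Let $s>d/2$. Under Assumptions~\ref{as:kernel}, \ref{as:obs} and~\ref{as:gauss}, for $n\ge2$,
\[
n^{-1/(1+\kappa)}\ \lesssim\ R_n(P)\ \lesssim\ (\log n)^{2d}\,n^{-1/(1+\kappa)}.
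\]
If the maximum in~\eqref{eq:kappa} is attained at a single point, the logarithmic factor can be removed. In both cases the predictor~\eqref{eq:pred} satisfies $\Imp(\widehat\mu)\lesssim R_n(P)$.
\end{theorem}

The predictor is not told which covariates move, nor their indices. As soon as $d_0<d$ we have $\kappa<d/(2s)$, so the rate is strictly faster than $n^{-2s/(2s+d)}$.

If all the $H_j$ equal $H$, then $\kappa=\max\{d_0/(2s),\,d/(2s+1/H)\}$, which gives~\eqref{eq:intro}. The costs of the two kinds of covariates therefore do not add. With $s=3$, four baseline covariates and one Brownian covariate, the minimax rate is $n^{-3/5}$. This is the rate for the four baseline covariates alone, although all interactions with the fifth covariate are allowed. The classical rate for five covariates is $n^{-6/11}$.

\subsection{A scenario with low smoothness}

The boundedness of the kernel cannot simply be dropped from Theorem~\ref{th:univ}.

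\begin{theorem}\label{th:imposs}
Let $0<s<d/2$. Consider the Poisson submodel with periodic rates satisfying $0\le\lambda\le L$ and $\|\lambda(t,\cdot)\|_s\le L$ for all $t$, and define $R_n^0(P)$ for this class. For every $n$ there is a finite family $\mathcal P_n$ of covariate laws, with step function paths and with $X(t)$ uniform on $[0,1)^d$ for every $t$, such that
\[
\max_{P\in\mathcal P_n}R_n^0(P)\lesssim\frac1n,
\qquad\text{whereas}\qquad
\inf_{\widehat\mu}\ \max_{P\in\mathcal P_n}\ \sup_\lambda\ \Imp(\widehat\mu)\gtrsim n^{-4s/(2s+d)}.
\]
The infimum is over all predictors based on $n$ patients.
\end{theorem}

Thus, in the Poisson submodel, one predictor is minimax up to logarithms for all covariate laws when $s>d/2$. When $s<d/2$, every predictor loses a factor at least of order $n^{(d-2s)/(d+2s)}$ for some law.

\section{Conclusion}

For rates in a ball with a bounded kernel, and under Assumption~\ref{as:obs}, the best attainable integrated imprecision is determined up to constants by the laws of the covariates at pairs of times. It can be reached, up to logarithms, with no model for the covariate process or for censoring. Bounds that use only the marginal laws can miss it by a power of the sample size.

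Several questions remain. We do not know whether the logarithmic factors in Theorem~\ref{th:univ} are necessary. The case $s=d/2$ is not covered, and for $s<d/2$ we give only a lower bound on the price of not knowing $P$. The kernel is taken as given. Finally, the results concern the loss integrated over the horizon and covariate paths observed in full. Further arguments would be needed for a single horizon in the presence of a terminal event, or for covariates measured only at visits.

\section{Appendix: proofs}

\subsection{Preliminary results}

Write $Q=\sum_af_a\otimes f_a\in\cQ$ as $FF^*$, where $F\gamma=\sum_a\gamma_af_a$ for $\gamma\in\mathbb R^m$. For a positive, boundedly invertible operator $G$ on $\cE$, let
\[
Q:G=F(I+F^*G^{-1}F)^{-1}F^*.
\]
Then $0\le Q:G\le Q$, and minimising a quadratic function gives
\begin{equation}\label{eq:parallel}
\ip{\phi}{(Q:G)\phi}=\min_{v\in\cE}\big\{\ip v{Gv}+\ip{\phi-v}{Q(\phi-v)}\big\},\qquad\phi\in\cE.
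\end{equation}

\begin{lemma}\label{lem:dual}
For every $P$, we have $\rho_n(P)=\sup_{Q\in\cQ}\tr\{K(Q:\Gamma)\}$.
\end{lemma}

\begin{proof}
Consider $V(U)+\int\ip{\Phi_z-U_z}{Q(\Phi_z-U_z)}d\omega$. It is affine in $Q$, and it is convex and weakly lower semicontinuous in $U$. Its value at $U=0$ is at most one. All minimisations in $U$ can therefore be restricted to the weakly compact convex set $\{V\le1\}$. Under these conditions the minimax theorem of~\cite{fan} allows us to exchange the minimum and the supremum. For fixed $Q$, the minimum is computed for each $z$ by~\eqref{eq:parallel}.
\end{proof}

The first part of the next lemma is related to the trace bounds in~\cite{mr}. The second is a form of the matrix Chernoff inequality.

\begin{lemma}\label{lem:random}
The following hold in a separable Hilbert space.
\begin{enumerate}
\item[(a)] If $y_1,\dots,y_n$ are i.i.d., $\|y_i\|\le1$ and $\Sigma=\E[y_1\otimes y_1]$, then $\E(I+\sum_iy_i\otimes y_i)^{-1}\le2(I+n\Sigma)^{-1}$.
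\item[(b)] If $S_1,\dots,S_n$ are i.i.d.\ positive operators with $\tr S_i\le\ell$, where $0<\ell\le1$, and $n\E S_1\le I$, then $\mathbb P[\|\sum_iS_i\|>2+\ell r]\le2ne^{-r}$ for all $r>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For any $v$,
\[
\Big\langle v,\Big(I+\sum_iy_i\otimes y_i\Big)^{-1}v\Big\rangle=\min_{w\in\mathbb R^n}\Big\{\Big\|v-\sum_iw_iy_i\Big\|^2+\sum_iw_i^2\Big\}.
\]
Take $w_i=\ip h{y_i}$ with $h=(I+n\Sigma)^{-1}v$. The vector $v-\sum_iw_iy_i$ has mean $h$ and total variance at most $n\ip h{\Sigma h}$. The expected minimum is thus at most $\|h\|^2+2n\ip h{\Sigma h}\le2\ip v{(I+n\Sigma)^{-1}v}$.

(b) By compressing to an increasing sequence of subspaces, we may assume that the dimension is finite. Let $\bar S=n\E S_1$. Since $0\le S_i/\ell\le I$, Lemmas 3.4 and 5.8 of~\cite{tropp} give
\[
\E\tr\exp\Big(\sum_iS_i/\ell\Big)\le\tr\exp\{(e-1)\bar S/\ell\}.
\]
Subtract the dimension from both sides. As $0\le\bar S\le I$, convexity bounds the new right side by $e^{2/\ell}\tr\bar S\le ne^{2/\ell}$. By Markov's inequality, the probability is at most $ne^{2/\ell}/(e^{2/\ell+r}-1)\le2ne^{-r}$.
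\end{proof}

\begin{lemma}\label{lem:aalen}
Under Assumptions~\ref{as:kernel} and~\ref{as:obs}, for every fixed $v\in\cE$,
\[
\E\big(\widehat\Lambda[v]-\ip v\lambda\big)^2\le\frac{36B}{c}\,\ip v{\Gamma v}.
\]
The same bound holds for $\widehat A[v]-\ip v\alpha$.
\end{lemma}

\begin{proof}
Put $y_i(u)=Y_i(u)k_{X_i(u)}$, $w_i(u)=\ip{v(u)}{G_uy_i(u)}$ and $dM_i=dN_i-Y_i\lambda(u,X_i(u))du$. Since $G_u\sum_iy_i\otimes y_i=I-G_u$,
\begin{equation}\label{eq:split}
\widehat\Lambda[v]-\ip v\lambda=\sum_i\xi_i-\ip v{G\lambda},\qquad \xi_i=\int w_i\,dM_i.
\end{equation}
From $0\le G_u\le I$ we get
\begin{equation}\label{eq:weights}
\ip v{G\lambda}^2\le L^2\ip v{Gv},\qquad \sum_i\int w_i^2\,du\le\ip v{Gv}.
\end{equation}
By Assumption~\ref{as:obs}, if $w(u)=Y_i(u)b(u,X_i(u))$ is square integrable, then
\begin{equation}\label{eq:moments}
\E\int w\,dM_i=0,\qquad \E\Big(\int w\,dM_i\Big)^2\le2(B+L^2)\,\E\int w^2du\le4B\,\E\int w^2du.
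\end{equation}
Conditionally on all patients other than $i$, the weight $w_i$ has this form. Hence $\sum_i\E\xi_i^2\le4B\,\E\ip v{Gv}$.

The $M_i$ need not be martingales, so the cross terms need not vanish. For $j\ne i$, let $G^j$, $w_i^j$ and $\xi_i^j$ be computed with patient $j$ deleted. Both $\xi_i$ and $\xi_i^j$ have conditional mean zero given the patients other than $i$, and $\xi_j^i$ does not depend on patient $i$. Using this fact and its symmetric version,
\[
\E[\xi_i\xi_j]=\E[(\xi_i-\xi_i^j)(\xi_j-\xi_j^i)].
\]
Applying~\eqref{eq:moments} conditionally to $w_i-w_i^j$, we obtain
\[
\sum_{i\ne j}\E[\xi_i\xi_j]\le\sum_{i\ne j}\E(\xi_i-\xi_i^j)^2\le4B\sum_{i\ne j}\E\int(w_i-w_i^j)^2du.
\]
At each time, $G-G^j=-G(y_j\otimes y_j)G^j$, so that $w_i-w_i^j=-w_j\ip{y_j}{G^jy_i}$. Moreover,
\[
\sum_{i:\,i\ne j}\ip{y_j}{G^jy_i}^2\le\ip{y_j}{G^jy_j}\le1.
\]
The cross terms thus sum to at most $4B\sum_j\E\int w_j^2du\le4B\,\E\ip v{Gv}$. By~\eqref{eq:split} and~\eqref{eq:weights}, the mean squared error is at most $(16B+2L^2)\E\ip v{Gv}\le18B\,\E\ip v{Gv}$.

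Positivity gives $\E[y_1(u)\otimes y_1(u)]\ge cD_u$, so Lemma~\ref{lem:random}(a) gives $\E G_u\le(2/c)\Gamma_u$. This proves the first bound. The process $N^\dagger$ has at most one jump, so it also satisfies condition 3 of Assumption~\ref{as:obs}, and the same proof applies to it.
\end{proof}

\subsection{Proof of Theorem~\ref{th:char}}

\emph{Upper bound.} Fix a path and omit it from the notation. We have
\[
\widehat\mu_U(t)-\mu^*(t)=\int_0^t(e^{-\bar A}-e^{-A})\,d\bar\Lambda+\int_0^te^{-A}\,d(\bar\Lambda-\Lambda).
\]
Integrating the last term by parts gives
\[
|\widehat\mu_U(t)-\mu^*(t)|\le L\int_0^1|\bar A-A|\,du+|\bar\Lambda(t)-\Lambda(t)|+L\int_0^1|\bar\Lambda-\Lambda|\,du.
\]
The true curves $\Lambda$ and $A$ belong to the set onto which we project, so the projection does not increase the $L^2$ errors. Before projection, the error at $z$ is
\[
\big(\widehat\Lambda[U_z]-\ip{U_z}\lambda\big)-\ip{\Phi_z-U_z}\lambda,
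\]
and similarly for $A$. The operators $L^{-2}\lambda\otimes\lambda$ and $L^{-2}\alpha\otimes\alpha$ belong to $\cQ$. Let $U$ be any family, possibly random, that is independent of the $n$ patients and of the new path. Lemma~\ref{lem:aalen} yields
\begin{equation}\label{eq:basic}
\Imp(\widehat\mu_U)\lesssim\E V(U)+\sup_{Q\in\cQ}\E\int\ip{\Phi_z-U_z}{Q(\Phi_z-U_z)}\,\omega(dz).
\end{equation}
For $U=U^P$ the right side is $\rho_n(P)$.

\medskip
\emph{Lower bound.} The inequality $R_n^0\le R_n$ is clear. Fix $Q=FF^*\in\cQ$, let $g\sim\mathcal N(0,I_m)$, and put $\eta_u=\sum_ag_af_a(u)$. This Gaussian field satisfies $\E\|\eta_u\|^2\le1$, but it does not stay in a ball. We map it into a ball, in the spirit of Gaussian rounding~\cite{nesterov}. This is done separately on each spectral band of $\Gamma_u^{-1}$, so that the Fisher information grows only by a constant factor.

Let $\Pi_{u,l}$ be the spectral projection of $\Gamma_u^{-1}=I+nD_u$ on $[2^l,2^{l+1})$, for $0\le l\le\log_2(n+1)$. Put $v_{u,l}=\E\|\Pi_{u,l}\eta_u\|^2$, so that $\sum_lv_{u,l}\le1$. If $v_{u,l}=0$, then $\Pi_{u,l}f_a(u)=0$ for all $a$, and we omit this band. On the range of $\Pi_{u,l}$, define
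\[
\psi_{u,l}(y)=y\,(1+\|y\|^2/v_{u,l})^{-1/2}.
\]
Then $\|\psi_{u,l}\|^2\le v_{u,l}$. The derivative is self-adjoint and satisfies
\[
(1+\|y\|^2/v_{u,l})^{-3/2}I\le\psi'_{u,l}(y)\le I.
\]
By Jensen's inequality, $\Theta_{u,l}=\E\psi_{u,l}'(\Pi_{u,l}\eta_u)\ge2^{-3/2}I$. Set
\[
\Psi_g(u)=\sum_l\Theta_{u,l}^{-1}\psi_{u,l}(\Pi_{u,l}\eta_u).
\]
All these objects are measurable in $u$, and the summands are orthogonal. Let $\partial_\gamma$ be the derivative in $g$ in a direction $\gamma\in\mathbb R^m$. Then
\begin{equation}\label{eq:round}
\|\Psi_g(u)\|^2\le8,\qquad
\E\,\partial_\gamma\Psi_g=F\gamma,\qquad
\ip{\partial_\gamma\Psi_g}{\Gamma^{-1}\partial_\gamma\Psi_g}\le16\ip{F\gamma}{\Gamma^{-1}F\gamma}.
\end{equation}
The last inequality holds because $\Theta_{u,l}^{-1}\psi'_{u,l}$ preserves its band and has squared norm at most $8$, while the spectrum of $\Gamma_u^{-1}$ on a band varies by a factor of at most $2$.

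Consider the Poisson submodel with rate $\lambda_g=1+\Psi_g/6$. This rate lies between $1/2$ and $3/2$, and its norm at each time is at most $L/2+1/2\le L$. By~\eqref{eq:round}, the Fisher information $\mathcal J(g)$ of the sample satisfies
\[
\gamma^\top\mathcal J(g)\gamma=n\,\E_X\int_0^1\frac{(\partial_\gamma\lambda_g)^2}{\lambda_g}(u,X(u))\,du
\le\frac2{36}\ip{\partial_\gamma\Psi_g}{nD\,\partial_\gamma\Psi_g}\le\gamma^\top F^*\Gamma^{-1}F\gamma.
\]
For fixed $z$ the target is $\vartheta(g)=\ip{\Phi_z}{\lambda_g}$, and $\E\nabla\vartheta(g)=F^*\Phi_z/6$.

We now use the van Trees argument~\cite{gill}. Let $\widehat\vartheta$ be any estimator, which we may truncate to $[0,3/2]$. Let $\mathcal S$ be the gradient in $g$ of the log of the joint density of $g$ and the data. The rates are bounded away from zero and have bounded continuous derivatives in $g$. Integration by parts is therefore valid and gives $\E[(\widehat\vartheta-\vartheta)\mathcal S]=\E\nabla\vartheta$. Also $\E[\mathcal S\mathcal S^\top]=I+\E\mathcal J(g)$. By the Cauchy--Schwarz inequality,
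\[
\E(\widehat\vartheta-\vartheta)^2\ge(\E\nabla\vartheta)^\top\{I+\E\mathcal J(g)\}^{-1}\E\nabla\vartheta\ge\frac1{36}\ip{\Phi_z}{(Q:\Gamma)\Phi_z}.
\]
Integrate with respect to $\omega$, take the supremum over $Q$, and apply Lemma~\ref{lem:dual}. \qed

\subsection{Proof of Theorem~\ref{th:univ}}

Let $\widehat P$ be the empirical law of the $n-1$ additional paths and the new path. These $n$ paths are i.i.d. Let $\widehat\omega$, $\widehat K$ and $\widehat\Gamma$ be the objects associated with $\widehat P$, and put $\widetilde U=U^{\widehat P}$. Write $\widehat V$ and $\widehat W$ for the two terms of the empirical objective at $\widetilde U$, so that $\widehat V+\widehat W=\rho_n(\widehat P)\le1$.

\medskip
\emph{Step 1: the empirical value is not too large.} Put $r=2\log n\ge1$. For each of the $n$ paths $x$, consider the operator
\[
(nK+rI)^{-1/2}\Big(\int_0^1\Phi_{t,x}\otimes\Phi_{t,x}\,dt\Big)(nK+rI)^{-1/2}.
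\]
Lemma~\ref{lem:random}(b) applies to these operators with $\ell=1/r$. With probability at least $1-2/n$, it gives $\widehat K\le3K+(3r/n)I$. On this event, Lemma~\ref{lem:dual} for $\widehat P$ and the bound $\tr(Q:\widehat\Gamma)\le1$ give
\[
\rho_n(\widehat P)\le3\sup_{Q\in\cQ}\tr\{K(Q:\widehat\Gamma)\}+\frac{3r}n
\le3\int\ip{U^P_z}{\widehat\Gamma U^P_z}\,\omega(dz)+3W(U^P)+\frac{3r}n.
\]
The second inequality is~\eqref{eq:parallel} with $v=U^P_z$. The family $U^P$ is deterministic, and $\E\widehat\Gamma\le2\Gamma$ by Lemma~\ref{lem:random}(a). Hence $\E\rho_n(\widehat P)\le6\rho_n(P)+(6\log n+2)/n$. This proves the right inequality in~\eqref{eq:plug}.

\medskip
\emph{Step 2: the minimiser does not concentrate on a short set of times.} Let $q(u)^2=\int\|\widetilde U_z(u)\|^2\widehat\omega(dz)$. We claim that $q\le n+1$ almost everywhere.

For a measurable set $E\subset[0,1]$ and a small $\varepsilon>0$, multiply $\widetilde U_z(u)$ by $1-\varepsilon$ for $u\in E$. The first term of the objective decreases by at least $(2\varepsilon-\varepsilon^2)(n+1)^{-1}\int_Eq^2$. For any $\sum_af_a\otimes f_a\in\cQ$, Minkowski's inequality gives
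\[
\Big\{\sum_a\int\Big(\int_E\ip{\widetilde U_z(u)}{f_a(u)}du\Big)^2\widehat\omega(dz)\Big\}^{1/2}\le\int_Eq(u)\,du.
\]
The square root of the second term, which is at most one, therefore increases by at most $\varepsilon\int_Eq$. Letting $\varepsilon\to0$, optimality implies $\int_Eq^2\le(n+1)\int_Eq$. Taking $E=\{q>n+1\}$ proves the claim.

\medskip
\emph{Step 3: from $\widehat\Gamma$ to $\Gamma$.} Fix $u$. Apply Lemma~\ref{lem:random}(b) to the $n$ operators $\Gamma_u^{1/2}(k_{x(u)}\otimes k_{x(u)})\Gamma_u^{1/2}$, with $\ell=\ell_n$ and $r=4\log n$. With probability at least $1-2n^{-3}$, we get $\Gamma_u^{1/2}\widehat\Gamma_u^{-1}\Gamma_u^{1/2}\le a_nI$, that is, $\Gamma_u\le a_n\widehat\Gamma_u$. The set of times at which this fails has expected length at most $2n^{-3}$. On that set we use $\Gamma_u\le I$ and Step 2. Therefore
\[
\E\int\ip{\widetilde U_z}{\Gamma\widetilde U_z}\,\widehat\omega(dz)\le a_n\E\widehat V+\frac{2(n+1)^2}{n^3}\le a_n\E\widehat V+\frac5n.
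\]

\medskip
\emph{Step 4: exchangeability.} The family $\widetilde U$ is a symmetric function of the $n$ paths, and it agrees with $\widehat U$ at the new path. An expectation at the new path thus equals the expected average over the $n$ paths. Step 3 gives $\E V(\widehat U)\le a_n\E\widehat V+5/n$. In the same way, for every fixed $Q\in\cQ$,
\[
\E\int\ip{\Phi_z-\widehat U_z}{Q(\Phi_z-\widehat U_z)}\,\omega(dz)
=\E\int\ip{\Phi_z-\widetilde U_z}{Q(\Phi_z-\widetilde U_z)}\,\widehat\omega(dz)\le\E\widehat W.
\]
For $U=\widehat U$, the right side of~\eqref{eq:basic} is therefore at most $a_n\E\rho_n(\widehat P)+5/n$. With Step 1 and Theorem~\ref{th:char}, this proves the first inequality in~\eqref{eq:univ}. By Jensen's inequality, the same quantity bounds $V+W$ at the deterministic family $z\mapsto\E\widehat U_z$. This proves the left inequality in~\eqref{eq:plug}.

Finally, take $Q=f\otimes f$ with $f=1/\|1\|_\cH$ in Lemma~\ref{lem:dual}. Since $\ip{\Phi_{t,x}}f\ge2t/L$ and $\ip f{\Gamma^{-1}f}\le n+1$, we get $\rho_n(P)\ge4/\{3L^2(n+2)\}$. Hence $1/n\lesssim R_n(P)$, which gives the second inequality in~\eqref{eq:univ}. \qed

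\subsection{Proof of Theorem~\ref{th:rates}}

By Theorem~\ref{th:char}, the bounds on $R_n(P)$ follow from the same bounds on $\rho_n(P)$. We write $\|\cdot\|_{L^2}$ for the norm of $L^2([0,1)^d)$.

\medskip
\emph{An averaging inequality.} Fix $j>d_0$ and $h\le1$. Let $f\in\cE$ be such that each $f_u=f(u,\cdot)$ is a trigonometric polynomial whose frequencies satisfy $|\nu_j|\ge1/h$. We claim that
\begin{equation}\label{eq:avg}
\ip f{Kf}\lesssim h^{1/H_j}\int_0^1\|f_u\|_{L^2}^2\,du.
\end{equation}
Choose an integer $p>1/H_j$, and write $f_t=\partial_j^p\chi_t$ with $\|\chi_t\|_{L^2}\le h^p\|f_t\|_{L^2}$. For $u<t$, let $\mathcal F$ be generated by $X(u)$ and the coordinates of $X(t)$ other than $j$. Given $\mathcal F$, the variable $X_j(t)$ is Gaussian with some variance $\sigma^2\ge c(t-u)^{2H_j}$.

Integrate by parts $p$ times against this Gaussian density. The $p$-th Hermite polynomial has second moment $p!$, so the Cauchy--Schwarz inequality gives
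\[
\E[f_t(X(t))\mid\mathcal F]^2\le p!\,\sigma^{-2p}\,\E[\chi_t(X(t))^2\mid\mathcal F].
\]
Together with the upper bound on the densities, this yields
\[
|\E[f_u(X(u))f_t(X(t))]|\lesssim\min\{1,\,h^p(t-u)^{-pH_j}\}\,\|f_u\|_{L^2}\|f_t\|_{L^2}.
\]
The integral of the minimum over $t-u\in(0,\infty)$ is of order $h^{1/H_j}$. Bound the product of the two norms by half the sum of their squares, and integrate over $u$ and $t$ up to any horizon. This proves~\eqref{eq:avg}.

\medskip
\emph{Upper bound.} For $y\in[0,\infty)^d$, put $|y|_1=\sum_jy_j$ and
\[
e(y)=2s\max_jy_j+\max_{j>d_0}y_j/H_j,
\]
where an empty maximum is zero. For $\mathbf i\in\{0,1,\dots\}^d$, let $\Delta_{\mathbf i}$ be the projection on the frequencies with $\lfloor2^{i_j-1}\rfloor\le|\nu_j|<2^{i_j}$ for all $j$. Its rank is $2^{|\mathbf i|_1}$.

Use the definition of the Sobolev norm, and apply~\eqref{eq:avg} to the coordinate that maximises $i_j/H_j$. When this maximum is zero, use $K\le D$ and the density bound instead. We get
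\begin{equation}\label{eq:block}
\ip{\Delta_{\mathbf i}f}{K\Delta_{\mathbf i}f}\lesssim2^{-e(\mathbf i)}\|f\|_\cE^2,\qquad f\in\cE.
\end{equation}
Let $\Pi$ be the sum of the $\Delta_{\mathbf i}$ for which $2^{|\mathbf i|_1}/n\le2^{-e(\mathbf i)}$, and take $U_z=\Pi\Phi_z$. For every $x\in\mathbb R^d$,
\[
\ip{\Pi k_x}{\Gamma_u\Pi k_x}=\sup_{f\in\cH\setminus\{0\}}\frac{(\Pi f)(x)^2}{\|f\|_\cH^2+n\E f(X(u))^2}\le\frac{\operatorname{rank}\Pi}{nc}.
\]
This bounds $V(U)$. The triangle inequality, the bound~\eqref{eq:block} and $\tr Q\le1$ bound $W(U)$. With $m=\log_2n$ and $\varphi(y)=\min\{|y|_1-1,\,-e(y)\}$, we obtain
\begin{equation}\label{eq:sum}
\rho_n(P)^{1/2}\lesssim\sum_{\mathbf i}\min\{2^{|\mathbf i|_1}/n,\,2^{-e(\mathbf i)}\}^{1/2}=\sum_{\mathbf i}2^{m\varphi(\mathbf i/m)/2}.
\end{equation}

Suppose that $\max_jy_j=1$, and put $\theta=\max_{j>d_0}y_j/H_j$. Then $y_j\le1$ for $j\le d_0$, and $y_j\le\min(1,H_j\theta)$ for $j>d_0$. Hence $|y|_1\le\kappa e(y)$. Equality requires that $\theta$ be a maximiser in~\eqref{eq:kappa} and that all the coordinate bounds be equalities. By homogeneity, $|y|_1\le\kappa e(y)$ for all $y$. Equality is attained by the vector of these coordinate bounds at a maximiser $\theta$. It follows that $\max\varphi=-1/(1+\kappa)$, attained exactly where $|y|_1=\kappa e(y)$ and $e(y)=1/(1+\kappa)$.

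In~\eqref{eq:sum} there are $O(m^d)$ terms with $\max_ji_j\le m/s$, and each is at most $n^{-1/(2+2\kappa)}$. The other terms sum to $O(m^{d-1}/n)$. This gives the upper bound with the factor $(\log n)^{2d}$.

If~\eqref{eq:kappa} has a single maximiser, then $\varphi$ has a single maximiser $y^*$. Since $\varphi$ is a minimum of finitely many affine functions on a polyhedron, $\varphi(y)\le\varphi(y^*)-c'\|y-y^*\|$ for some $c'>0$. The sum in~\eqref{eq:sum} is then at most $n^{-1/(2+2\kappa)}\sum_{\mathbf i}2^{-c'\|\mathbf i-my^*\|/2}\lesssim n^{-1/(2+2\kappa)}$.

\medskip
\emph{Lower bound.} Let $\theta$ be a maximiser in~\eqref{eq:kappa}. Put $y_j=1$ for $j\le d_0$ and $y_j=\min(1,H_j\theta)$ otherwise. For small constants $c_1,c_2>0$, set
\[
h=n^{-1/(2s+\theta+|y|_1)},\qquad h_j=1/\lfloor h^{-y_j}\rfloor,\qquad \varepsilon=c_1h^s,\qquad \delta=c_2h^\theta.
\]
Fix a smooth function $\beta$ with values in $[0,1]$, supported in $(0,1)$ and positive on $[1/8,7/8]$. Divide the torus into boxes with sides $h_j$, using a grid whose position is chosen below. For each box $\iota$, let $\beta_\iota$ be the product of the copies of $\beta$ rescaled to its sides. Place $\lfloor1/(2\delta)\rfloor$ disjoint intervals $I_r$ of length $\delta$ in $[0,1/2]$. Let $Q=FF^*$ be built from the functions
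\[
f_{r,\iota}(u)=\varepsilon\,1\{u\in I_r\}\,\beta_\iota.
\]
Since $h_j\ge h$, interpolation between integer orders gives $\|\beta_\iota\|_s^2\lesssim h^{-2s}\prod_jh_j$. There are $1/\prod_jh_j$ boxes, so $Q\in\cQ$ if $c_1$ is small.

The functions $f_{r,\iota}$ have disjoint supports. Hence $nF^*DF$ is diagonal, with entries at most $Ln\varepsilon^2\delta\prod_jh_j\lesssim1$. Also $F^*F\le I$. Thus $Q:\Gamma$ is at least a constant multiple of $Q$. Using Lemma~\ref{lem:dual} and only the horizons $t\ge1/2$,
\[
\rho_n(P)\gtrsim\varepsilon^2\sum_r\int_{I_r}\int_{I_r}\E\sum_\iota\beta_\iota(X(u))\beta_\iota(X(v))\,du\,dv.
\]
Average this inequality over a uniform shift of the grid. The average of $\sum_\iota\beta_\iota(x)\beta_\iota(x')$ is at least
\[
\prod_j\int\beta(w)\,\beta\{w+(x_j'-x_j)/h_j\}\,dw,
\]
which is bounded below when $|x_j-x'_j|\le h_j/2$ for all $j$. For $j>d_0$ we have $h_j\ge(\delta/c_2)^{H_j}$. If $c_2$ is small, Markov's inequality shows that $X(u)$ and $X(v)$ are this close with probability at least $1/2$ whenever $|u-v|\le\delta$. Therefore $\rho_n(P)\gtrsim\varepsilon^2\delta\gtrsim h^{2s+\theta}=n^{-1/(1+\kappa)}$.

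\medskip
\emph{The predictor.} By the Cauchy--Schwarz inequality on Fourier coefficients,
\[
\ell_n\le\sup_{x,\,f\ne0}\frac{f(x)^2}{\|f\|_\cH^2+nc\|f\|_{L^2}^2}\lesssim\sum_\nu\frac1{(1+|\nu|^2)^s+n}\lesssim n^{d/(2s)-1}.
\]
Hence $a_n$ is bounded. Since $\kappa>0$, the lower bound gives $(\log n)/n\lesssim R_n(P)$. The last claim now follows from~\eqref{eq:univ}. \qed

\subsection{Proof of Theorem~\ref{th:imposs}}

Each patient will have one of two types. The type can be read from the path when the covariate law is known, and it is often hidden when the law is unknown.

\medskip
\emph{The covariate laws.} Let $m$ be the smallest even integer that is at least $8n^{2/(2s+d)}$, and let $J=\lceil nm^{-2s}\rceil$. Since $2s<d$,
\begin{equation}\label{eq:collision}
nJ/m^d\le n^2m^{-2s-d}+nm^{-d}\le1/4.
\end{equation}
Divide $[0,1)^d$ into $m^d$ cubes of side $1/m$. Label them by pairs $(a,\eta)$, with $1\le a\le m^d/2$ and $\eta=\pm1$. For a permutation $\pi$ of the cubes, let $\mathcal T_\pi$ translate each cube onto its image.

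Divide time into $J$ equal blocks, each block into $n$ equal cycles, and each cycle into $(m^d)!$ equal pieces, one for each permutation. Write $\pi(u)$ for the permutation in use at time $u$.

For an array of signs $\sigma=(\sigma_{r,a})$, with $r\le J$ and $a\le m^d/2$, define $P_\sigma$ as follows. A patient has a uniform type $\zeta=\pm1$. Independently for each block $r$, draw $a_r$ uniformly, and draw a point $Z_r$ uniformly in the cube $(a_r,\zeta\sigma_{r,a_r})$. For $u$ in block $r$, set $X(u)=\mathcal T_{\pi(u)}Z_r$. Each $X(u)$ is uniform on $[0,1)^d$. Given $\zeta$, the $Z_r$ are independent, with densities at most $2$. Let $\mathcal P_n$ be the family of all $P_\sigma$.

\medskip
\emph{When the law is known.} Let $v$ be a real function on $[0,1)^d$ with mean zero and $\|v\|_{L^2}=1$. Put $v_\pi=v\circ\mathcal T_\pi^{-1}$, where $\pi$ is a uniform permutation. With $x_\iota$ the lower corner of cube $\iota$ and $e_\nu$ the Fourier character used to compute the coefficient $\nu$,
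\[
\widehat{v_\pi}(\nu)=\int_{[0,1/m)^d}e_\nu(y)\sum_\iota v(x_\iota+y)\,e_\nu(x_{\pi(\iota)})\,dy.
\]
If $0<\max_j|\nu_j|<m$, the numbers $e_\nu(x_\iota)$ sum to zero. For any real numbers $v_\iota$ we then have
\[
\E_\pi\Big|\sum_\iota v_\iota e_\nu(x_{\pi(\iota)})\Big|^2=\frac{m^d\sum_\iota v_\iota^2-(\sum_\iota v_\iota)^2}{m^d-1}\le2\sum_\iota v_\iota^2.
\]
By the Cauchy--Schwarz inequality, $\E_\pi|\widehat{v_\pi}(\nu)|^2\le2m^{-d}$ for these $\nu$. Also $\widehat{v_\pi}(0)=0$. Using Parseval's identity for the remaining frequencies, and then $2s<d$,
\[
\E_\pi\sum_\nu\frac{|\widehat{v_\pi}(\nu)|^2}{(1+|\nu|^2)^s}\le\frac2{m^d}\sum_{\max_j|\nu_j|<m}(1+|\nu|^2)^{-s}+m^{-2s}\lesssim m^{-2s}.
\]
For any cycle $I$ and any admissible rate, Sobolev duality now gives
\[
\Big|\int v(y)\int_I\lambda(u,\mathcal T_{\pi(u)}y)\,du\,dy\Big|\lesssim|I|\,m^{-s}.
\]
Since $v$ is arbitrary, the inner integral has standard deviation $O(|I|m^{-s})$ when $y$ is uniform.

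For any horizon $t$, the contribution of one block to $\mu^*(t\mid X)$ consists of complete cycles and at most one incomplete cycle. The latter contributes at most $L/(nJ)$. The conditional variance of the contribution of a block, given $\zeta$, is thus $O\{(m^{-2s}+n^{-2})/J^2\}$. By conditional independence of the blocks,
\[
\operatorname{Var}\{\mu^*(t\mid X)\mid\zeta\}\lesssim(m^{-2s}+n^{-2})/J\lesssim1/n.
\]
When $\sigma$ is known, each path determines its type. Predict by the average of $N_i(t)$ over the patients of the same type, and by zero if there are none. Their number is binomial with parameters $n$ and $1/2$, and $\E[N(t)^2\mid\zeta]\le L+L^2$. This average therefore estimates $\E[\mu^*(t\mid X)\mid\zeta]$ with mean squared error $O(1/n)$. Hence $R_n^0(P_\sigma)\lesssim1/n$.

\medskip
\emph{When the law is unknown.} Let $\beta_m(x)=\prod_j\beta(mx_j\bmod1)$, with $\beta$ as in the previous proof. For $u$ in block $r$ and $y$ in cube $(a,\eta)$, define
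\[
\lambda_\sigma(u,\mathcal T_{\pi(u)}y)=1+\varepsilon\,\eta\,\sigma_{r,a}\,\beta_m(y),\qquad\varepsilon=c_3m^{-s}.
\]
At each time, the perturbation is a sum of signed smooth bumps on disjoint cubes. For a small constant $c_3$, its supremum norm and its Sobolev norm are at most one, so $\lambda_\sigma$ is admissible. Under $P_\sigma$, the rate of a patient during block $r$ is $1+\varepsilon\zeta\beta_m(Z_r)$. Thus
\[
\mu^*(t\mid X)=t+\varepsilon\zeta\int_0^t\beta_m(X(u))\,du.
\]

Draw the signs $\sigma_{r,a}$ independently and uniformly. Let $\Omega$ be the event that, in every block $r$, the index $a_r$ of the new patient differs from those of all $n$ observed patients. By~\eqref{eq:collision}, $\mathbb P[\Omega]\ge1-2nJ/m^d\ge1/2$.

On $\Omega$, reverse the type $\zeta$ of the new patient together with the $J$ signs $\sigma_{r,a_r}$. This operation preserves the joint law. It leaves unchanged the new path, the observed paths and the rates along the observed paths, while it reverses the sign of $\mu^*(t\mid X)-t$. On $\Omega$, the type of the new patient is therefore a fair sign given everything available to the predictor.

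The event $\Omega$ is independent of the positions of the $Z_r$ within their cubes. The imprecision of any predictor, averaged over $\sigma$, is thus at least
\[
\frac{\varepsilon^2}2\int_0^1\E\Big(\int_0^t\beta_m(X(u))\,du\Big)^2dt\ \ge\ \frac{\varepsilon^2}{6}\Big(\int\beta\Big)^{2d}\ \gtrsim\ n^{-4s/(2s+d)}.
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{bouaziz} O. Bouaziz. Assessing model prediction performance for the expected cumulative number of recurrent events. arXiv:2302.00925, 2023.

\bibitem{cdv} A. Caponnetto and E. De Vito. Optimal rates for the regularized least-squares algorithm. \emph{Found. Comput. Math.} 7, 2007.

\bibitem{castellana} J. V. Castellana and M. R. Leadbetter. On smoothed probability density estimation for stationary processes. \emph{Stochastic Process. Appl.} 21, 1986.

\bibitem{catellier} R. Catellier and M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. \emph{Stochastic Process. Appl.} 126, 2016.

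\bibitem{cook} R. J. Cook and J. F. Lawless. Marginal analysis of recurrent events and a terminating event. \emph{Stat. Med.} 16, 1997.

\bibitem{dlm} D. L. Donoho, R. C. Liu and B. MacGibbon. Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.} 18, 1990.

\bibitem{fan} K. Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} 39, 1953.

\bibitem{fw} J. Forster and M. K. Warmuth. Relative expected instantaneous loss bounds. \emph{J. Comput. System Sci.} 64, 2002.

\bibitem{gerds} T. A. Gerds and M. Schumacher. Consistent estimation of the expected Brier score in general survival models with right-censored event times. \emph{Biom. J.} 48, 2006.

\bibitem{ghosh} D. Ghosh and D. Y. Lin. Marginal regression models for recurrent and terminal events. \emph{Statist. Sinica} 12, 2002.

\bibitem{gill} R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1, 1995.

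\bibitem{hlw} D. Haussler, N. Littlestone and M. K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. and Comput.} 115, 1994.

\bibitem{huang} J. Z. Huang and C. J. Stone. The $L_2$ rate of convergence for event history regression with time-dependent covariates. \emph{Scand. J. Statist.} 25, 1998.

\bibitem{jn} A. Juditsky and A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. \emph{Ann. Statist.} 46, 2018.

\bibitem{lee} D. K. K. Lee, N. Chen and H. Ishwaran. Boosted nonparametric hazards with time-dependent covariates. \emph{Ann. Statist.} 49, 2021.

\bibitem{lin} D. Y. Lin, L. J. Wei, I. Yang and Z. Ying. Semiparametric regression for the mean and rate functions of recurrent events. \emph{J. R. Stat. Soc. B} 62, 2000.

\bibitem{mckeague} I. W. McKeague and K. J. Utikal. Inference for a nonlinear counting process regression model. \emph{Ann. Statist.} 18, 1990.

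\bibitem{mr} J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. \emph{C. R. Math.} 360, 2022.

\bibitem{nesterov} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.} 9, 1998.

\bibitem{nielsen} J. P. Nielsen and O. B. Linton. Kernel estimation in a nonparametric marker dependent hazard model. \emph{Ann. Statist.} 23, 1995.

\bibitem{pwx} R. Pathak, M. J. Wainwright and L. Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.

\bibitem{scheike} T. H. Scheike. The additive nonparametric and semiparametric Aalen model as the rate function for a counting process. \emph{Lifetime Data Anal.} 8, 2002.

\bibitem{stone} C. J. Stone. Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1982.

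\bibitem{tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.

\bibitem{wang} X. Wang and D. Ruppert. Optimal prediction in an additive functional model. \emph{Statist. Sinica} 25, 2015. arXiv:1301.4954.

\end{thebibliography}

\end{document}
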